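# Exact minimax rates for nonsmooth composite minimization with $r$ matrix products per gradient: deterministic algorithms, full row rank, $\kappa\ge4$

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the minimization of $f(x)+g(Tx)$, where $f$ is smooth and strongly convex with condition number $\kappa$, $g$ is a closed convex function accessed through its proximal operator, and $T$ has full row rank and condition number at most $\tau$. Suppose that a deterministic algorithm may use $N$ gradients and $rN$ products with each of $T$ and $T^T$, in any order. For $\kappa\ge4$ and every integer $r\ge1$, we prove that the best dimension-independent convergence rate per gradient is exactly**

$$\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt\kappa-w_r}{\sqrt\kappa+w_r}\Big\},\qquad w_r=\frac{(\tau+1)^r-(\tau-1)^r}{(\tau+1)^r+(\tau-1)^r}.$$

**An explicit primal-dual algorithm based on the proximal augmented Lagrangian attains this rate. The lower bound holds already for equality constraints, so a general regularizer costs nothing extra. The formula also reveals a trade-off: if $\kappa\ge4$ and $\tau>2-1/\sqrt\kappa$, no deterministic algorithm is asymptotically optimal in both the number of gradients and the number of products.**

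## I. Introduction

Many problems in control, statistics and signal processing combine a smooth loss $f(x)$ with a nonsmooth term $g(Tx)$. The proximal operator of $g$ is often simple while that of $g\circ T$ is not. Primal-dual algorithms therefore work with $\nabla f$, the proximal operator of $g$, and products with $T$ and $T^T$. We call one proximal evaluation together with one product with each matrix a *round*.

The proximal augmented Lagrangian [1] leads to algorithms of this kind. For smooth strongly convex $f$ and full-row-rank $T$, Ding, Hu, Dhingra and Jovanović [2] used quadratic constraints [3] to find step sizes for which gradient descent-ascent on it converges exponentially. Their explicit rate estimate needs very small steps, and they note that their step size bounds are conservative. This leaves open how fast their class of problems can be solved at all.

Later work gave answers up to constant factors. Let $\kappa$ and $\tau$ be the condition numbers of $f$ and $T$. For equality constraints, $\Theta(\sqrt\kappa\log(1/\varepsilon))$ gradients and $\Theta(\sqrt\kappa\,\tau\log(1/\varepsilon))$ products are necessary and sufficient [4], [5]. These algorithms precondition the constraint by a Chebyshev polynomial, which would destroy the proximal operator of a general $g$. For general $g$, accelerated algorithms appear in [6]–[8]. The best of their bounds, $O(\sqrt\kappa\,\tau\log(1/\varepsilon))$ in [6], counts one gradient per round.

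Exact rates are known when the matrix is absent. The triple momentum rate $1-1/\sqrt\kappa$ [9] is optimal [10], and it remains attainable for $T=I$ and general $g$ [11]. For equality constraints, frequency-domain synthesis gives the rate $(\kappa-1)/(\kappa+1)$ when $\tau^2<\kappa/2$ [12], and a family of algorithms that exchange products for speed [13]. Finding the fundamental limits is listed as an open direction in [12].

We determine these limits for the class of [2] and deterministic algorithms. Our contributions are:

1) For $\kappa\ge4$ and every integer $r\ge1$, we construct an algorithm that uses $r$ rounds per gradient and converges at the rate in the abstract. With $r=O(\tau)$ it has the triple momentum rate for every $g$ and every full-row-rank $T$ with condition number at most $\tau$.
2) We prove a matching lower bound in dimension proportional to the budget. It allows arbitrary queries in an adaptively chosen order, and unlimited proximal evaluations.
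3) For $\kappa\ge4$, we obtain the optimal rate for every real ratio of rounds to gradients outside one interval of length one. We also show that the two costs cannot be minimized together when $\tau>2-1/\sqrt\kappa$.

Several ingredients come from earlier work. Skipping gradients in an inner loop is the idea of sliding [14], and our inner step is related to relaxed forms of the Chambolle–Pock iteration [15]. Our gradient step uses the interpolation inequality [16] in the manner of the off-by-one constraint [3] and its noncausal version [17]. The lower bound uses a chain and a resisting oracle, as in [18], [19]. The new ingredients are an exact energy identity for rounds with a nonsmooth $g$, and a hard instance whose Hessian is fitted to the times at which gradients are requested.

Section II describes the problem and the oracle model. Section III contains the algorithm, the two bounds and their consequences. Section IV gives examples.

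## II. Problem formulation and background

We consider

$$\underset{x}{\text{minimize}}\quad f(x)+g(Tx)\tag{1}$$

with $x\in\mathbb R^n$ and $T\in\mathbb R^{m\times n}$.

*Assumption 1:* The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. The function $g$ is proper, lower semicontinuous and convex. The matrix $T$ satisfies $\sigma_1^2I\preceq TT^T\preceq\sigma_2^2I$ with $\sigma_1>0$. We set $\kappa:=L_f/m_f>1$ and $\tau:=\sigma_2/\sigma_1>1$.

Since $T$ is surjective, there is a unique pair $(x^\star,y^\star)$ with

$$\nabla f(x^\star)+T^Ty^\star=0,\qquad y^\star\in\partial g(Tx^\star),\tag{2}$$

and $x^\star$ solves (1). We measure the distance to this pair by

$$D(x,y)^2:=\|x-x^\star\|^2+\tfrac1{m_fL_f}\|T^T(y-y^\star)\|^2 .$$

### A. Proximal augmented Lagrangian

The Moreau envelope $M_{\mu g}$ of $g$ satisfies

$$\nabla M_{\mu g}(v)=\tfrac1\mu\big(v-\mathbf{prox}_{\mu g}(v)\big)\in\partial g\big(\mathbf{prox}_{\mu g}(v)\big).\tag{3}$$

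The proximal augmented Lagrangian of [1] is $f(x)+M_{\mu g}(Tx+\mu y)-\frac\mu2\|y\|^2$. Like the algorithm of [2], ours accesses $g$ only through $\nabla M_{\mu g}(Tx+\mu y)$, but it does so at extrapolated points.

### B. Oracle model

An *algorithm with budget $(N,R)$* is a deterministic procedure that knows $m_f,L_f,\sigma_1,\sigma_2$ and the dimensions. It may request

- $(f(x),\nabla f(x))$ at most $N$ times;
- $Tx$ at most $R$ times, and $T^Ty$ at most $R$ times;
- $\mathbf{prox}_{\mu g}(v)$ any finite number of times, with any $\mu>0$.

The queries and their order may depend arbitrarily on earlier answers. The *minimax error* is

$$E(N,R):=\inf_{\text{algorithms}}\ \sup\ \|x_{\rm out}-x^\star\|,$$

where the supremum is over all dimensions and all instances that satisfy Assumption 1 and $D(0,0)\le1$.

Divide the objective by $\sqrt{m_fL_f}$, and replace $T$ by $T/\sigma_1$ and $g$ by $g(\sigma_1\,\cdot)$. This changes neither the oracle counts nor $D$. From now on we therefore assume

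$$m_f=u:=1/\sqrt\kappa,\qquad L_f=1/u,\qquad I\preceq TT^T\preceq\tau^2I .\tag{4}$$

For $\nu\ge0$, define

$$a:=\operatorname{artanh}(1/\tau),\qquad w_\nu:=\tanh(\nu a),\qquad \ell(\nu):=\log\frac{1+uw_\nu}{1-uw_\nu}.$$

This agrees with $w_r$ in the abstract. With $\varphi:=\operatorname{artanh}u$, we have $\ell(0)=0$ and

$$\ell'(\nu)=\frac{2a\sinh2\varphi}{\cosh2\varphi+\cosh2\nu a}.$$

Thus $\ell$ is increasing and strictly concave. Its piecewise linear interpolant at the integers, denoted by $\bar\ell$, is increasing and concave.

## III. Proposed algorithm and main results

Our main result identifies $E(N,rN)$ up to factors that do not depend on $N$.

*Theorem 1:* Let $r\ge1$ be an integer and suppose that

$$\sqrt\kappa+w_r\ge2,\tag{5}$$

which holds whenever $\kappa\ge4$. Then, for all $N\ge1$,

$$\tfrac12\kappa^{-1/4}\rho_r^{\,N+1}\ \le\ E(N,rN)\ \le\ C\rho_r^{\,N-1},\tag{6}$$

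where

$$\rho_r:=\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt\kappa-w_r}{\sqrt\kappa+w_r}\Big\},\qquad C:=\frac{2\tau\kappa\sqrt{\kappa+2}}{\kappa-1}.$$

In particular, with one gradient per round the optimal rate is the larger of $1-1/\sqrt\kappa$ and $(\sqrt\kappa\tau-1)/(\sqrt\kappa\tau+1)$.

Section III-A introduces the algorithm. Sections III-B and III-C prove the upper and lower bounds, and Section III-D combines them.

### A. Primal-dual algorithm

Set

$$w:=\min\Big\{w_r,\frac1{2-u}\Big\},\qquad \rho:=\frac{1-uw}{1+uw},\qquad \delta:=\frac{\operatorname{artanh}w}{r},\qquad \mu:=\coth\delta .$$

The value $w=1/(2-u)$ gives $\rho=1-u$, so $\rho=\rho_r$ in all cases. Since $\delta\le a$, we have $\mu\ge\tau$. For $j=0,\dots,r$, let

$$\theta_j:=\varphi+(r-2j)\delta,\qquad c_j:=\cosh\theta_j,\qquad t_j:=\tanh\theta_j .$$

The addition formulas give

$$t_0=\frac{u+w}{1+uw},\qquad t_r=\frac{u-w}{1-uw},\qquad \frac{c_r}{c_0}=\rho .\tag{7}$$

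Finally, let $\alpha:=\max\{w/u-1,0\}$ and $\beta:=\max\{u/w-1,0\}$, and define

$$p(x):=x-u\nabla f(x),\qquad q(x):=\nabla f(x)-ux .$$

We write $p^k,q^k$ for the values at $x^k$, and $p^\star,q^\star$ for the values at $x^\star$.

The algorithm keeps an estimate $s_j$ of $x^\star+t_jT^Ty^\star$ and two estimates $\xi_j,\zeta_j$ of $y^\star$. The rounds move the coefficient from $t_0$ down to $t_r$, and a gradient step moves it back.

Given $(x^0,y^0)$, evaluate $p^0,q^0$ and set $s_0^0=x^0+t_0T^Ty^0$ and $\xi_0^0=\zeta_0^0=y^0$. Iteration $k=0,1,\dots$ has two parts.

**Rounds.** For $j=0,\dots,r-1$, with $\eta:=c_{j+1}/c_j$ and the superscript $k$ suppressed,

$$\begin{aligned}
\hat x&=s_j-\tfrac12T^T\big(\mu(1-\eta)\xi_j+\mu^{-1}(1+\eta)\zeta_j\big)\\
\hat y&=\tfrac12\big((1-\eta)\xi_j+(1+\eta)\zeta_j\big)\\
y_j&=\nabla M_{\mu g}(T\hat x+\mu\hat y)\\
s_{j+1}&=s_j-(t_j-t_{j+1})T^Ty_j\\
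\xi_{j+1}&=\eta\,\xi_j+(1-\eta)y_j\\
\zeta_{j+1}&=-\eta\,\zeta_j+(1+\eta)y_j .
\end{aligned}\tag{8}$$

**Gradient step.** Set $\xi_0^{k+1}=\xi_r^k$, $\zeta_0^{k+1}=\zeta_r^k$, and

$$\begin{aligned}
x^{k+1}&=\frac{(1-uw)s_r^k+\alpha p^k+\beta wq^k}{(1+\alpha)(1-u^2)}\\
\tilde p&=p^{k+1}+\alpha(p^{k+1}-p^k),\qquad \tilde q=q^{k+1}+\beta(q^{k+1}-q^k)\\
s_0^{k+1}&=\frac{\tilde p-w\tilde q}{1+uw}.
\end{aligned}\tag{9}$$

After the rounds of iteration $k$, the output is

$$\tilde y^k=\sum_{j=0}^{r-1}\frac{t_j-t_{j+1}}{t_0-t_r}\,y_j^k,\qquad \tilde x^k=\frac{t_0s_r^k-t_rs_0^k}{t_0-t_r}.\tag{10}$$

The vectors $T^T\xi_j$ and $T^T\zeta_j$ are stored and updated from $T^Ty_j$, so each pass through (8) costs one round. If $T^Ty^0$ is known, for example if $y^0=0$, then $\tilde x^{N-1}$ costs $N$ gradients and $rN$ rounds.

### B. Exponential rate of the algorithm

Define

$$H_1:=\cosh^2\!\delta\,(TT^T-I),\qquad H_2:=\cosh^2\!\delta\,I-\sinh^2\!\delta\,TT^T .$$

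Both matrices are positive semidefinite because $I\preceq TT^T\preceq\mu^2I$, and $H_1+H_2=TT^T$. With $\|v\|_H^2:=v^THv$, let

$$U_j:=\|s_j-x^\star-t_jT^Ty^\star\|^2+c_j^{-2}\big(\|\xi_j-y^\star\|_{H_1}^2+\|\zeta_j-y^\star\|_{H_2}^2\big).$$

*Lemma 2:* Let $z_j:=\mathbf{prox}_{\mu g}(T\hat x+\mu\hat y)$ in (8). Then

$$U_{j+1}=U_j-2(t_j-t_{j+1})\langle y_j-y^\star,\ z_j-Tx^\star\rangle\ \le\ U_j .$$

*Proof:* Write $c=c_j$, $c'=c_{j+1}$, $\chi=\theta_j-\delta$, $\Delta=t_j-t_{j+1}>0$ and $d_\pm=1/c'\pm1/c$. Since $c=\cosh(\chi+\delta)$ and $c'=\cosh(\chi-\delta)$,

$$\frac{1-\eta}2=\frac{\sinh\chi\sinh\delta}{c},\qquad \frac{1+\eta}2=\frac{\cosh\chi\cosh\delta}{c},$$

$$\Delta=\frac{2\sinh\delta\cosh\delta}{cc'},\qquad \frac{d_-}\Delta=\frac{\sinh\chi}{\cosh\delta},\qquad \frac{d_+}\Delta=\frac{\cosh\chi}{\sinh\delta}.$$

By (3) and (8), it follows that

$$z_j+\mu y_j=T\hat x+\mu\hat y=Ts_j-\frac{d_-}{c\Delta}H_1\xi_j+\frac{d_+}{c\Delta}H_2\zeta_j .\tag{11}$$

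We also have $\frac12\big(\mu(1-\eta)+\mu^{-1}(1+\eta)\big)=t_j$. Hence the values

$$s_j=x^\star+t_jT^Ty^\star,\qquad \xi_j=\zeta_j=y_j=y^\star,\qquad z_j=Tx^\star$$

give $\hat x=x^\star$ and $\hat y=y^\star$, and they satisfy (11). The last three lines of (8) map them to $x^\star+t_{j+1}T^Ty^\star$, $y^\star$ and $y^\star$.

Let $s,\xi,\zeta,y,z$ denote the deviations from these values, and let primes denote the deviations at index $j+1$. The deviations satisfy (11) and

$$s'=s-\Delta T^Ty,\qquad \frac{\xi'}{c'}=\frac\xi c+d_-y,\qquad \frac{\zeta'}{c'}=-\frac\zeta c+d_+y .$$

Expanding the three squares and using (11) gives

$$U_{j+1}-U_j=-2\Delta\langle y,z+\mu y\rangle+\big\langle y,(\Delta^2TT^T+d_-^2H_1+d_+^2H_2)\,y\big\rangle .$$

The matrix in the last term equals

$$\Delta^2\Big(TT^T+\sinh^2\!\chi\,(TT^T-I)+\cosh^2\!\chi\,(\mu^2I-TT^T)\Big)=\frac{\Delta^2cc'}{\sinh^2\delta}\,I=2\Delta\mu I,$$

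where we used $cc'=\cosh^2\!\chi\cosh^2\!\delta-\sinh^2\!\chi\sinh^2\!\delta$. This proves the identity. The inequality follows from (2), (3) and the monotonicity of $\partial g$. ∎

For the gradient step, write $\bar p:=p-p^\star$, $\bar q:=q-q^\star$ and $\gamma:=\alpha+\beta$.

*Lemma 3:* There is a function $\Phi$ with $0\le\Phi(x)\le\|x-x^\star\|^2/(4u)$ such that every step (9) satisfies

$$\langle\tilde p-p^\star,\ \tilde q-q^\star\rangle\ \ge\ (1+\gamma)\Phi(x^{k+1})-\gamma\,\Phi(x^k).\tag{12}$$

*Proof:* The function

$$h(x):=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle-\tfrac u2\|x-x^\star\|^2$$

is convex, and its gradient $\bar q$ is Lipschitz with constant $(1-u^2)/u$. By [20, Theorem 2.1.5],

$$h(x')\ge h(x)+\langle\bar q(x),x'-x\rangle+\tfrac{u}{2(1-u^2)}\|q(x')-q(x)\|^2 .$$

Let $F:=(1-u^2)h-\frac u2\|\bar q\|^2$. Since $p(x)+uq(x)=(1-u^2)x$, this inequality can be written as

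$$F(x')\ge F(x)+\langle\bar q(x),\ p(x')-p(x)\rangle .\tag{13}$$

Taking $x=x^\star$, and then $x'=x^\star$, gives $0\le F\le\langle\bar p,\bar q\rangle$. Moreover,

$$\langle\bar p,\bar q\rangle\le\frac{\|\bar p+u\bar q\|^2}{4u}\le\frac{\|x-x^\star\|^2}{4u}.$$

At most one of $\alpha,\beta$ is nonzero.

If $\beta=0$, take $\Phi=F$. The left side of (12) is

$$\langle\bar p^{k+1},\bar q^{k+1}\rangle+\alpha\langle\bar q^{k+1},p^{k+1}-p^k\rangle .$$

The first inner product is at least $\Phi(x^{k+1})$. The second is at least $\Phi(x^{k+1})-\Phi(x^k)$, by (13) with $(x,x')=(x^{k+1},x^k)$.

If $\beta>0$, take $\Phi=\langle\bar p,\bar q\rangle-F$. The left side of (12) is

$$\langle\bar p^{k+1},\bar q^{k+1}\rangle+\beta\langle\bar p^{k+1},q^{k+1}-q^k\rangle .$$

The same two bounds hold, the second now by (13) with $(x,x')=(x^k,x^{k+1})$. ∎

*Theorem 4:* Let Assumption 1 and condition (5) hold. Then, for all $k\ge0$, the output (10) satisfies

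$$\max\big\{\|\tilde x^k-x^\star\|,\ \|T^T(\tilde y^k-y^\star)\|\big\}\ \le\ C\rho_r^{\,k}\,D(x^0,y^0).$$

*Proof:* We first show that

$$\gamma\le\rho^2(1+\gamma).\tag{14}$$

We have $1+\gamma=\max\{u,w\}/\min\{u,w\}$ and $1-\rho^2=4uw/(1+uw)^2$. Thus (14) is equivalent to $2\max\{u,w\}\le1+uw$. The inequality $2w\le1+uw$ holds because $w\le1/(2-u)$. The inequality $2u\le1+uw$ says that $1/u+w\ge2$. This is (5) if $w=w_r$, and otherwise it follows from $w=1/(2-u)\ge u$.

Next, $w(1+\beta)=u(1+\alpha)$ and $p^{k+1}+uq^{k+1}=(1-u^2)x^{k+1}$. The first and last lines of (9) therefore say that

$$(1-uw)s_r^k=\tilde p+w\tilde q,\qquad (1+uw)s_0^{k+1}=\tilde p-w\tilde q .$$

By (2) and (7),

$$(1-uw)(x^\star+t_rT^Ty^\star)=p^\star+wq^\star,\qquad (1+uw)(x^\star+t_0T^Ty^\star)=p^\star-wq^\star .$$

Subtract, take squared norms, and use $c_0^{-2}=\rho^2c_r^{-2}$. This gives

$$U_0^{k+1}=\rho^2U_r^k-B\langle\tilde p-p^\star,\tilde q-q^\star\rangle,\qquad B:=\frac{4w}{(1+uw)^2}.$$

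Let $V^k:=U_0^k+B(1+\gamma)\Phi(x^k)$. Lemmas 2 and 3 and (14) yield

$$V^{k+1}\le\rho^2U_0^k+B\gamma\,\Phi(x^k)\le\rho^2V^k .$$

To bound $V^0$, put $e=x^0-x^\star$ and $v=T^T(y^0-y^\star)$. Then

$$U_0^0=\|e+t_0v\|^2+(1-t_0^2)\|v\|^2\le2D(x^0,y^0)^2 .$$

Also $B(1+\gamma)/(4u)\le\max\{w^2/u^2,1\}\le\kappa$. Hence $V^0\le(\kappa+2)D(x^0,y^0)^2$.

Finally, the errors $e_j:=s_j^k-x^\star-t_jT^Ty^\star$ satisfy $\|e_j\|^2\le U_j^k\le V^k$. From (8) and (10),

$$\tilde x^k-x^\star=\frac{t_0e_r-t_re_0}{t_0-t_r},\qquad T^T(\tilde y^k-y^\star)=\frac{e_0-e_r}{t_0-t_r}.$$

Both norms are at most $2\sqrt{V^k}/(t_0-t_r)$. By (7) and $w\ge1/(2\tau)$, we have $t_0-t_r\ge2w(1-u^2)\ge(1-u^2)/\tau$. This gives the constant $C$. ∎

### C. Lower bound for all deterministic algorithms

The hard instances are equality constrained quadratic programs. Let $y=(y_0,\dots,y_R)$ have scalar entries. Let $x=(x_0,\dots,x_{R+1})$, where $x_0$ and $x_{R+1}$ are scalars and $x_1,\dots,x_R\in\mathbb R^2$. Define $T_0$ by

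$$(T_0^Ty)_0=\sqrt{\tfrac\tau2}\,y_0,\qquad (T_0^Ty)_j=\frac12\begin{bmatrix}y_{j-1}+y_j\\ \tau(y_{j-1}-y_j)\end{bmatrix},\qquad (T_0^Ty)_{R+1}=\sqrt{\tfrac\tau2}\,y_R,$$

where $1\le j\le R$.

Split $\{1,\dots,R\}$ into consecutive blocks of lengths $\nu_1,\nu_2,\dots$. On the entries $x_j$ of one block, let $J$ reverse their order and change the sign of the second coordinate of each. This map is symmetric and orthogonal. Let $Q_0$ be block diagonal, equal to $1$ on $x_0$ and $x_{R+1}$, and equal to

$$u^{-1}\,\frac{I+J}2+u\,\frac{I-J}2$$

on each block. Let $\lambda:=\sqrt{u/(2\tau)}$ and $b:=(-\lambda\tau,0,\dots,0)\in\mathbb R^{R+1}$.

*Lemma 5:* Let $f(x)=\frac12x^TQ_0x$, let $g$ be the indicator function of $\{b\}$, and let $T=T_0$. This instance satisfies Assumption 1 with the parameters (4). Moreover, $D(0,0)\le1$ and

$$|x_{R+1}^\star|=\tfrac12\sqrt u\ \exp\Big(-\sum_i\ell(\nu_i)\Big).$$

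*Proof:* The eigenvalues of $Q_0$ lie in $[u,1/u]$. The squared norm of each entry of $T_0^Ty$ lies between $\frac12$ and $\frac{\tau^2}2$ times the sum of the squares of the $y_j$ on which it depends. Each $y_j$ enters exactly two entries, so $I\preceq T_0T_0^T\preceq\tau^2I$.

By (2), $x^\star=-Q_0^{-1}T_0^Ty^\star$, and $y^\star$ minimizes $S(y)-2\lambda\tau y_0$, where $S(y):=\|T_0^Ty\|^2_{Q_0^{-1}}$. We minimize $S$ one block at a time.

Consider a block of length $\nu$, and relabel the entries of $y$ on which it depends as $y_0,\dots,y_\nu$. For fixed $y_0$ and $y_\nu$, the unweighted sum $\sum_{j=1}^\nu\|(T_0^Ty)_j\|^2$ is minimized when

$$y_{j-1}+y_{j+1}=2\cosh(2a)\,y_j,\qquad 0<j<\nu .$$

For the end values $(1,1)$ and $(1,-1)$, the minimizers are, respectively,

$$y_j=\frac{\cosh((\nu-2j)a)}{\cosh\nu a},\qquad y_j=\frac{\sinh((\nu-2j)a)}{\sinh\nu a}.$$

The $j$th term of the sum is then $\cosh^2\!a\,\cosh(2(\nu-2j+1)a)$, divided by $\cosh^2\nu a$ or $\sinh^2\nu a$. Since

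$$\sum_{j=1}^\nu\cosh(2(\nu-2j+1)a)=\frac{\sinh2\nu a}{\sinh2a},$$

the two minima are $\tau w_\nu$ and $\tau/w_\nu$.

Under reversal of the block, $y$ splits into a symmetric and an antisymmetric part. The matrix $T_0^T$ maps these parts to the $+1$ and $-1$ eigenspaces of $J$, on which $Q_0^{-1}$ equals $u$ and $1/u$. For given end values, the least contribution of the block to $S$ is therefore

$$\tau\,uw_\nu\Big(\frac{y_0+y_\nu}2\Big)^2+\frac{\tau}{uw_\nu}\Big(\frac{y_0-y_\nu}2\Big)^2 .$$

Add $\frac\tau2y_\nu^2$ and minimize over $y_\nu$. The minimum is $\frac\tau2y_0^2$ for every $\nu$, and it is attained at

$$y_\nu=\frac{1-uw_\nu}{1+uw_\nu}\,y_0=e^{-\ell(\nu)}y_0 .$$

We now return to the original labels. The entry $x_{R+1}$ contributes $\frac\tau2y_R^2$ to $S$, so we can eliminate the blocks from last to first. Including the entry $x_0$, the minimum of $S$ for given $y_0$ is $\tau y_0^2$. Hence

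$$y_0^\star=\lambda,\qquad S(y^\star)=\tau\lambda^2,\qquad y_R^\star=\lambda\exp\Big(-\sum_i\ell(\nu_i)\Big).$$

The formula for $x_{R+1}^\star=-\sqrt{\tau/2}\,y_R^\star$ follows. Finally, $Q_0^{-2}+I\preceq(u+1/u)Q_0^{-1}$ gives $D(0,0)^2\le(2/u)S(y^\star)=1$. ∎

*Theorem 6:* For all $\kappa,\tau>1$ and all integers $N,R\ge1$,

$$E(N,R)\ \ge\ \kappa^{-1/4}\max\Big\{(1-u)^N,\ \ \tfrac12\exp\Big(-(N+1)\,\bar\ell\big(\tfrac R{N+1}\big)\Big)\Big\}.$$

This remains true if $g$ is restricted to indicator functions of points.

*Proof:* For the first term we use [10, Corollary 3]. It states that every deterministic method with $N$ value and gradient evaluations has worst-case distance to the minimizer at least $\kappa^{-1/4}(1-u)^N$, over $m_f$-strongly convex, $L_f$-smooth functions $f_0$ on $\mathbb R^{2N+1}$ whose minimizer lies in the unit ball.

Add a scalar variable $x'$, let $f=f_0+\frac u2x'^2$, and impose $x'=0$ through $T=[\,0\ \cdots\ 0\ \ 1\,]$. Then $y^\star=0$ and $D(0,0)\le1$. The oracles for $T$ and $g$ carry no information about $f_0$, so the cited bound applies.

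For the second term, append $K=N+2R+1$ spare coordinates to each of $x$ and $y$ in Lemma 5. Use the matrices $T_0\oplus I_K$ and $Q_0\oplus I_K$, and extend $b$ by zeros. The solution is only extended by zeros. An adversary chooses the blocks, and orthonormal bases in which the instance has this form, while the algorithm runs.

Let $j$ be the number of products with $T^T$ made so far. The adversary has fixed the basis vectors for $x_0,\dots,x_j$, for $y_0,\dots,y_j$, and for some spare pairs. Let $X$ and $Y$ be their spans in the two spaces. Proximal queries always have the answer $b\in Y$.

If any other query has a component orthogonal to $X$ or $Y$, whichever applies, the adversary makes its direction a new spare basis vector. It chooses the partner in the other space orthogonal to all vectors fixed there. The query now lies in $X$ or $Y$ and is answered as follows.

- *Product with $T$.* The matrix maps $X$ into $Y$, so the answer is already determined.
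- *Product with $T^T$.* The adversary fixes the vectors for $x_{j+1}$ and $y_{j+1}$, orthogonal to all earlier ones. This determines the answer.
- *Gradient.* The adversary ends the current block at index $j$, unless that block is empty. The Hessian is then determined on $X$ and leaves $X$ invariant, so the value and gradient are determined.

The output is treated as one more query, so that it lies in $X$. At most $K$ spare pairs have been used. The adversary then ends the last block at $R$ and completes the bases.

All answers agree with the resulting instance, so the algorithm returns the same output on it. Since $j\le R$, the coordinate $x_{R+1}$ of this output is zero. There are at most $N+1$ blocks, with total length $R$. Adding empty blocks and using concavity gives

$$\sum_i\ell(\nu_i)\le(N+1)\,\bar\ell\big(\tfrac R{N+1}\big).$$

Lemma 5 completes the proof. ∎

### D. Exact rate and the trade-off between the oracles

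*Proof of Theorem 1:* The upper bound is Theorem 4 with $(x^0,y^0)=(0,0)$ and $k=N-1$. The lower bound follows from Theorem 6, because $\bar\ell(rN/(N+1))\le\ell(r)$ and $\rho_r=\max\{1-u,e^{-\ell(r)}\}$. ∎

Let $\ell_\star:=-\log(1-u)$. The least integer $r$ with $\ell(r)\ge\ell_\star$, equivalently with $w_r\ge1/(2-u)$, is

$$r_\star:=\Big\lceil\log\frac{3-u}{1-u}\Big/\log\frac{\tau+1}{\tau-1}\Big\rceil .$$

*Corollary 7:* Let $\kappa\ge4$.

(i) For real $\omega>0$,

$$\lim_{N\to\infty}-\frac1N\log E(N,\lfloor\omega N\rfloor)=\begin{cases}\bar\ell(\omega),&\omega\le r_\star-1\\ \ell_\star,&\omega\ge r_\star .\end{cases}$$

(ii) Let $\tau>2-u$, so that $\ell(1)<\ell_\star$. As $\varepsilon\to0$, consider budgets with $E(N,R)\le\varepsilon$. The least possible $N$ is asymptotic to $\log(1/\varepsilon)/\ell_\star$, and the least possible $R$ is asymptotic to $\log(1/\varepsilon)/\ell(1)$. If $R$ is asymptotically minimal, then $N\ge(1-o(1))R$. Hence the two minima cannot be attained together.

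*Proof:* (i) Theorem 6 bounds the limit superior by $\min\{\bar\ell(\omega),\ell_\star\}$. For $\omega\ge r_\star$, Theorem 4 with $r=r_\star$ attains this value.

Otherwise, choose an integer $r\ge0$ with $r\le\omega\le r+1\le r_\star-1$, and put $N'=\lfloor(\omega-r)N\rfloor$. Spend $N-N'$ gradients with $r$ rounds each, skipping this phase if $r=0$. Then restart from the output, for which $T^T\tilde y$ is known, and spend $N'$ gradients with $r+1$ rounds each. By Theorem 4, the error is at most a constant times $\exp(-(N-N')\ell(r)-N'\ell(r+1))$.

(ii) Theorem 6 and $\bar\ell(\omega)\le\omega\ell(1)$ give the two lower bounds. They are attained with $r=r_\star$ and $r=1$, respectively. By concavity, $\bar\ell$ lies below the line through $(1,\ell(1))$ and $(2,\ell(2))$. Theorem 6 therefore gives

$$\log\tfrac1\varepsilon\ \le\ \ell(1)R+\big(2\ell(1)-\ell(2)\big)(N+1-R)+O(1).$$

Strict concavity gives $2\ell(1)>\ell(2)$. Thus $\ell(1)R\sim\log(1/\varepsilon)$ forces $N\ge(1-o(1))R$. ∎

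*Remark 1:* For an equality constraint $Tx=b$ with $b$ in the range of $T$, full row rank is unnecessary. If $y^0=0$, all dual iterates stay in that range, and the proofs apply there. Theorem 1 then holds with $\sigma_1$ a lower bound on the nonzero singular values.

*Remark 2:* The second bound in Theorem 6 also holds if each gradient evaluation is replaced by a proximal evaluation of $f$, or by a gradient of its conjugate. Indeed, every function of the Hessian leaves $X$ invariant. When (5) holds and $r<r_\star$, these stronger oracles therefore do not improve the rate.

*Remark 3:* We do not determine the exact rate when (5) fails, which requires $\kappa<4$. In that case, increasing $L_f$ until (5) is an equality gives the rate $1-w_r$. Theorem 6 excludes every rate below $(1-w_r)^2$, so the exponent is known within a factor of two. The ratios $r_\star-1<\omega<r_\star$ and randomized algorithms also remain open.

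## IV. Examples

Let $r=1$ and $\kappa=\tau^2$. Then $w=u$, condition (5) holds, and $\alpha=\beta=t_r=0$. Step (9) becomes ordinary gradient descent with step size $2/(L_f+m_f)$, and the optimal rate is $(\kappa-1)/(\kappa+1)$. For $\kappa=9$ and $\tau=3$, in the normalization (4), the whole algorithm is

$$\begin{aligned}
y&=\nabla M_{3g}\big(T(s-0.3\,T^T(\xi+\zeta))+0.3\,\xi+2.7\,\zeta\big)\\
x&=s-0.6\,T^Ty,\qquad s^+=x-0.6\,\nabla f(x)\\
\xi^+&=0.8\,\xi+0.2\,y,\qquad \zeta^+=-0.8\,\zeta+1.8\,y .
\end{aligned}$$

It converges at rate $0.8$ on every instance of the class. No deterministic algorithm with one gradient and one round per iteration has a better worst-case rate.

To show the trade-off, we evaluate Theorem 1 for $\kappa=10^4$ and $\tau=100$, where $r_\star=56$. The table lists the asymptotic costs of reducing the error by a factor $e$. These are values of the formula, not simulations.

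| Rounds per gradient $r$ | 1 | 10 | 30 | 55 | 56 |
|---|---|---|---|---|---|
| Gradients, $1/\log(1/\rho_r)$ | 5000 | 501.6 | 171.6 | 99.9 | 99.5 |
| Rounds, $r/\log(1/\rho_r)$ | 5000 | 5016 | 5149 | 5494 | 5572 |

For large $\kappa$ and $\tau$, the two minima in Corollary 7 are approximately $\sqrt\kappa\log(1/\varepsilon)$ gradients and $\frac12\sqrt\kappa\,\tau\log(1/\varepsilon)$ rounds. Minimizing the rounds multiplies the number of gradients by about $\tau/2$. Minimizing the gradients requires between $r_\star-1$ and $r_\star$ rounds per gradient, where $r_\star\approx\frac\tau2\log3$. This multiplies the number of rounds by only about $\log3\approx1.10$, and no deterministic algorithm avoids that factor.

## References

[1] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, 2019.

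[2] D. Ding, B. Hu, N. K. Dhingra, and M. R. Jovanović, "An exponentially convergent primal-dual algorithm for nonsmooth composite minimization," in *Proc. IEEE Conf. Decision and Control*, 2018.

[3] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[5] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," arXiv:2102.11079, 2021.

[6] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727, 2026.

[7] L. Condat, A. Sadiev, and P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," arXiv:2604.09245, 2026.

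[8] A. Sadiev, L. Condat, and P. Richtárik, "A unified primal-dual recipe for accelerating three-operator splitting methods," arXiv:2605.26985, 2026.

[9] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018.

[10] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022; arXiv:2101.09740.

[11] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[12] I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design for convex optimization problems with linear equality constraints," arXiv:2509.20746, 2025.

[13] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design via Nevanlinna-Pick interpolation," arXiv:2509.21416, 2025.

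[14] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

[15] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, vol. 40, 2011.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[17] R. A. Freeman, "Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates," in *Proc. American Control Conf.*, 2018.

[18] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[19] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
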